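\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\inv}{\texttt{inv}}
\newcommand{\band}{\texttt{band}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Exact updating of hierarchical factorizations of well-conditioned\\ integral operators in constant expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An update of a hierarchical factorization is exact if it returns what a new factorization would have returned. The exact updates of Minden, Damle, Ho, and Ying always travel to the root of the tree. We show that this can be avoided by randomization. We consider well-conditioned, coercive, quasi-uniform discretizations of integral operators in any dimension, with asymptotically smooth kernels of Calder\'on--Zygmund type that are bounded at every scale. For these we construct a telescoping factorization of the inverse, accurate to $\epsilon$, that is updated exactly after $m$ unknowns are inserted, deleted, moved, or given new coefficients. If the changes do not depend on the random seed, the expected cost is $m\log^{\mathcal{O}(1)}(1/\epsilon)$ arithmetic operations, whatever the total number $N$ of unknowns, and an update of one unknown climbs $\mathcal{O}(\log(1/\epsilon))$ levels in expectation. Among local bottom-up schemes this number of levels is optimal, and every deterministic exact scheme must sometimes climb $\Omega(\log N)$ levels. Coercivity can be dropped at the price of $\mathcal{O}(\log(1/\epsilon))$ sweeps per solve.
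\end{abstract}

\section{Introduction}\label{sec:intro}
Boundary value problems and scattering problems are often recast as integral equations
\begin{equation}\label{eq:ie}
a(x)u(x)+b(x)^*\int_\Omega K(x,y)c(y)u(y)\,dy=f(x),\qquad x\in\Omega,
\end{equation}
where $\Omega\subset\mathbb{R}^d$ is a curve, a surface, or a volume. Discretization gives a dense $N\times N$ system $Gu=f$. A hierarchical direct solver organizes the degrees of freedom (DOFs) in a tree of boxes and works from the leaves to the root, replacing the contents of each box by a small matrix that describes its response to the other boxes.

In design problems the geometry and the coefficients change many times, a few DOFs at a time. Minden, Damle, Ho, and Ying \cite{mdhy} showed how to repair a factorization after $m$ leaves have changed, at cost $\mathcal{O}(m\log^4N)$ under an assumption on the ranks. Their repair is \emph{exact}: it produces the factorization that would have been built from scratch, so that earlier updates leave no trace. It rests on the rule that the parent of a recomputed box is also recomputed. Every update therefore reaches the root, although one DOF should matter very little to a box containing millions. We ask whether exactness makes this necessary.

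\subsection{Problem statement}\label{sec:problem}
We choose units so that the leaves have side $1$ and the root box is $[0,2^L)^d$, $L\ge1$. A box of \emph{height} $k\in\{0,\dots,L\}$ is a subcube $B=2^k(z+[0,1)^d)$ with $z\in\mathbb{Z}^d$. The distance between boxes of equal height is $|B-B'|=\|z-z'\|_\infty$, and the boxes are \emph{adjacent} if $|B-B'|\le1$.

Fix an $s\times s$ matrix kernel $K$ and a number $\nu\in(0,d]$, the dimension of $\Omega$. An \emph{instance} is a finite set of DOFs $i$, with points $x_i$ in the root box and vectors $b_i,c_i\in\mathbb{C}^s$ of norm at most $1$, together with a matrix $G$ such that
\[
G_{ii'}=b_i^*K(x_i,x_{i'})c_{i'}\qquad\text{if $x_i$ and $x_{i'}$ lie in nonadjacent leaves.}
\]
The other entries, which contain $a$ and any quadrature corrections, are part of the input. A box is \emph{occupied} if it contains some $x_i$. Given an integer $\kappa\ge2$, we call the instance \emph{admissible} if the following hold.
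\begin{itemize}
\item[(A1)] Each leaf contains at most $\kappa$ DOFs. For each box $B$ and each $r\ge1$, at most $\kappa r^\nu$ occupied boxes $B'$ of the same height satisfy $1+|B-B'|\le r$.
\item[(A2)] For $x,y$ in the root box with $\|x-y\|_\infty\ge1$, and every multi-index $\alpha$ in $(x,y)$,
\[
\|\partial^\alpha K(x,y)\|\le\kappa^{1+|\alpha|}\,\alpha!\,\|x-y\|_\infty^{-\nu-|\alpha|}.
\]
\item[(A3)] At each height $k$, consider the matrix indexed by the occupied boxes whose $(B,B')$ block is $2^{k\nu}K(y_B,y_{B'})$ for nonadjacent boxes and $0$ otherwise, where $y_B$ is the center of $B$. This matrix has norm at most $\kappa$.
\item[(A4)] $\|G\|\le\kappa$ and $\frac12(G+G^*)\succeq\kappa^{-1}I$.
\end{itemize}
Condition (A3) says that coarser discretizations of the kernel are bounded too. For weakly singular kernels it follows from Schur's test. For singular kernels it is the discrete form of $L^2$ boundedness. The examples to keep in mind are the Cauchy and double-layer kernels on Ahlfors regular curves \cite{david}, with normals and quadrature weights absorbed in $c_i$, and second derivatives of the Newton kernel on volumes. The coefficients need not be smooth. By (A1) we have $N\le\kappa^22^{\nu L}$, and for a quasi-uniform discretization of a set whose diameter is comparable to that of the root box, $N$ is comparable to $2^{\nu L}$.

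An \emph{update of size $m$} replaces an admissible instance by another one, such that the two agree once at most $m$ DOFs are removed from each. This includes the localized changes of geometry and of coefficients considered in \cite{mdhy}. Admissibility survives the removal of DOFs. By deleting first and inserting afterwards, we can therefore write any update as at most $2m$ \emph{elementary updates}, each of which deletes or inserts one DOF.

We wish to maintain an explicit compressed matrix $H$ with $\|H-G^{-1}\|\le\epsilon$, where $0<\epsilon\le1/2$. A scheme is \emph{exact} if its stored data are a function of the current instance and of a random seed, if there is one, drawn once at the start. In the theory of data structures such a property is called history independence \cite{nt}.

\subsection{Background}
The closest work is \cite{mdhy}. Its bound applies to recursive skeletonization on curves and, subject to a rank assumption, to the hierarchical interpolative factorization \cite{hy} in the plane. Ryan and Damle \cite{rd} extended the method to multiply-connected domains. They observed that the root dominates the cost in higher dimensions and remarked that a method avoiding the top of the tree would be desirable.

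Several methods avoid the top of the tree by keeping a fixed reference factorization. They represent the change by a low-rank correction \cite{ggmr,zg} or couple it to precomputed exterior factors \cite{lxh}. Their cost depends on the accumulated difference from the reference problem. In numerical homogenization, Hellman and M\aa lqvist \cite{hm} recompute a local basis function only when an error indicator exceeds a tolerance. None of these methods is exact in the sense above.

The factorization we use is assembled from familiar parts. These are the merging of scattering matrices and the telescoping form of the inverse \cite{chen,mr}, compression of the far field only \cite{rss}, nested Chebyshev interpolation \cite{hb}, positive definite tapering \cite{fgn}, and the decay of inverses of banded matrices \cite{dms}. Multilevel elimination with banded, well-conditioned factors appears in \cite{gbd,owhadi}. Rounding matrix entries on a randomly shifted grid, so that nearby matrices become identical, is a device of Saks and Zhou \cite{sz}. Our bound on the influence of one DOF uses the conjugation method of Combes and Thomas \cite{ct} with a polynomial weight, and plays the role that the estimate of Meyers \cite{meyers} plays for differential equations.

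\subsection{Contribution}
We consider three properties of an updating scheme: it is exact, it is deterministic, and its cost per modified DOF is independent of $N$. For admissible instances we show that any two can be had, and that no local scheme (Definition~\ref{def:local}) has all three. Put $\Lambda=\kappa\log_2(1/\epsilon)$, and let $C$ denote constants depending only on $d$, $\nu$, and $s$.

Our main result, Theorem~\ref{th:random}, is a randomized exact scheme. An update of size $m$ chosen independently of the seed costs $m\Lambda^C$ operations in expectation, and never more than $m(\Lambda+L)^C$. An elementary update climbs at most $\kappa^C\log_2(1/\epsilon)$ levels in expectation. The error bound holds for every seed, and construction and solves cost $2^{\nu L}\Lambda^C$. For fixed $\kappa$ and $\epsilon$ this replaces $\mathcal{O}(m\log^4N)$ by $\mathcal{O}(m)$, on curves, surfaces, and volumes, with no assumption on the ranks of Schur complements. Theorem~\ref{th:lazy} obtains the same cost deterministically, in the amortized sense, by giving up exactness. Corollary~\ref{cor:general} replaces coercivity by a bound on $\|G^{-1}\|$, at the price of $\mathcal{O}(\log(\kappa/\epsilon))$ sweeps per solve.

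Theorem~\ref{th:lower} supplies the lower bounds for local schemes whose interaction radii grow at most polynomially in the height and in $\log(1/\epsilon)$. For small fixed $\epsilon$, a deterministic exact scheme must sometimes climb $\Omega(\log N)$ levels. For $N\ge1/\epsilon$, even a randomized one must sometimes climb $\Omega(\log(1/\epsilon))$ levels.

The upper bounds concern a new factorization, not those of \cite{mdhy}, and they require leaves of a common size. The exponents $C$ are large, so the results are asymptotic. We count exact arithmetic operations, floors, kernel evaluations, and table accesses at unit cost.

\section{Preliminaries}\label{sec:prelim}
All matrix norms are spectral norms. When rows and columns are indexed by points, $X(B,B')$ denotes the block of $X$ belonging to two boxes. We say that $X$ has \emph{bandwidth} $\rho$ at height $k$ if $X(B,B')=0$ whenever $B,B'$ have height $k$ and $|B-B'|>\rho$. It then has bandwidth $\rho$ at all greater heights. The symbol $\circ$ denotes the entrywise product. Our parameters are all at least $2$, so we absorb constant factors into powers such as $\kappa^C$.

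We use two elementary facts repeatedly. First, the part of $X$ lying on one block diagonal $z-z'=\mathrm{const}$ has norm at most $\|X\|$. Second, by (A1) and Schur's test, a matrix on the occupied boxes with $\|X(B,B')\|\le(1+|B-B'|)^{-\nu-1}$ has norm at most $C\kappa$.

\subsection{Tapered near fields}
Cutting off the far field sharply may destroy invertibility, so we cut it off gradually. Let $M=2d\,3^d\kappa^2$ and $\tau(z)=\prod_{n=1}^d(1-|z_n|/M)_+$. Put $w(z)=1$ if $\|z\|_\infty\le1$, and $w(z)=\tau(z)$ otherwise. For points $x,y$ in the height-$k$ boxes with coordinates $z,z'$, define $W_k(x,y)=w(z-z')$. Then $W_L\equiv1$. For $k\ge j$, the mask $W_k-W_j$ is constant on pairs of height-$j$ boxes and vanishes on adjacent pairs.

\begin{lemma}\label{lem:taper}
For every $X$ we have $\|X\circ W_k\|\le2\|X\|$. For an admissible instance, $\|(G\circ W_k)^{-1}\|\le2\kappa$.
\end{lemma}
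\begin{proof}
Group the height-$k$ boxes into cubes of $M^d$ boxes, take the block diagonal part of $X$, and average over the $M^d$ shifts of the grouping. This multiplies each block by $\tau(z-z')$. It does not increase the norm and preserves a lower bound on the Hermitian part. The functions $w$ and $\tau$ differ on at most $3^d$ block diagonals, by at most $d/M$. Replacing $\tau$ by $w$ therefore changes the result by at most $\|X\|/(2\kappa^2)$. For $X=G$ the Hermitian part remains at least $1/(2\kappa)$.
\end{proof}

\subsection{Equivalent interactions}\label{sec:equiv}
A \emph{point set of height $j$ and density $\lambda$} is a finite family of points lying in occupied boxes of height $j$, at most $\lambda$ to a box. Its kernel matrices are
\begin{equation}\label{eq:T}
T_k=\big(2^{j\nu}K(x,x')\big)_{x,x'}\circ(W_k-W_j),\qquad j\le k\le L,
\end{equation}
with entries taken to be zero wherever the mask vanishes.

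Place $q^d$ tensor Chebyshev nodes of the first kind in every box, and let $\ell_y$ be the Lagrange polynomial of the node $y$ in its box. These nodes serve as skeleton points, and they stay in place when the DOFs move. Let $N_k=(2^{k\nu}K(y,y'))$ on the nodes of nonadjacent height-$k$ boxes, with zero blocks for adjacent boxes, and put
\[
D_k=N_k\circ(W_{k+1}-W_k).
\]
Define $\Phi_k(x,y)=2^{-(k-j)\nu/2}\ell_y(x)I_s$ if $y$ is a node of the height-$k$ box containing the point $x$. Define $R_k(y,y')=2^{-\nu/2}\ell_{y'}(y)I_s$ if $y$ is a node of a height-$k$ box and $y'$ is a node of its parent. All other entries are zero. Interpolation reproduces polynomials, so $\Phi_{k+1}=\Phi_kR_k$. The matrices $D_k$ and $R_k$ do not depend on the instance.

\begin{lemma}\label{lem:kernel}
Consider a point set of height $j$ and density $\lambda\ge M$, and let $j\le k\le k'\le L$.
\begin{itemize}
\item[(a)] $\|T_k\|\le\lambda^C$, and $\|T_k(B,B')\|\le\lambda^C(1+|B-B'|)^{-\nu}$ for boxes of height $j$.
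\item[(b)] If $q\ge\lambda$, then $\|\Phi_k\|,\|R_k\|,\|D_k\|\le q^C$ and
\[
\big\|T_{k'}-T_k-\Phi_k\big(N_k\circ(W_{k'}-W_k)\big)\Phi_k^*\big\|\le q^Ce^{-q/(C\kappa)}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Points in nonadjacent height-$j$ boxes are at distance at least $2^{j-1}|B-B'|$, so (A2) gives the block bound. Let $X$ be the unmasked matrix in \eqref{eq:T}, set to zero on adjacent boxes. Moving each point to the center of its box gives a matrix of norm at most $\lambda\kappa$, by (A3). By (A2) the move changes $X(B,B')$ by at most $C\lambda\kappa^2|B-B'|^{-\nu-1}$. Hence $\|X\|\le\lambda^C$, and Lemma~\ref{lem:taper} applies.

(b) The one-dimensional Lebesgue constant is at most $q$, so $|\ell_y|\le q^d$. A height-$k$ box contains at most $\lambda\kappa2^{(k-j)\nu}$ points, so each diagonal block of $\Phi_k$ has Frobenius norm at most $q^C$. The matrices $R_k$ and $D_k$ have entries of size at most $q^C$, and at most $q^C$ nonzero entries in each row and column, since $D_k$ has bandwidth $2M$.

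Let $B,B'$ have height $k$ and distance $r\ge2$. Rescale $B\times B'$ to $[-1,1]^{2d}$ and consider $2^{k\nu}(K-K(y_B,y_{B'}))$. By (A2), its $n$th derivative in any one variable is at most $C\kappa^{n+2}n!\,r^{-\nu-1}$ for all $n\ge0$. In that variable it therefore extends holomorphically to the $1/(2\kappa)$-neighborhood of $[-1,1]$, with bound $C\kappa^2r^{-\nu-1}$. Apply Bernstein's theorem on polynomial approximation to one variable at a time. Since constants are reproduced, the interpolation error for $2^{k\nu}K$ is at most $q^Ce^{-q/(C\kappa)}r^{-\nu-1}$. The entries of the matrix to be bounded carry the extra factor $2^{-(k-j)\nu}$, which cancels the number of points in a box up to a factor $\lambda\kappa$. Schur's test completes the proof.
\end{proof}

\subsection{Banded inversion}
For $\mu\ge2$ and $0<\eta\le1/2$ define
\[
\inv(X;\mu,\eta)=\mu^{-2}\sum_{i=0}^{n-1}(I-\mu^{-2}X^*X)^iX^*,\qquad n=\lceil\mu^4\ln(\mu/\eta)\rceil .
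\]

\begin{lemma}\label{lem:inv}
Suppose that $\|X\|,\|X^{-1}\|\le\mu$ and that $X$ has bandwidth $\rho\ge1$. Then $\inv(X;\mu,\eta)$ is within $\eta$ of $X^{-1}$ and has bandwidth $2n\rho$. Its $(B,B')$ block depends only on the blocks of $X$ within distance $2n\rho$ of $B$, and has norm at most $(\mu\rho)^C(1+|B-B'|)^{-\nu}$.
\end{lemma}
\begin{proof}
We have $\|I-\mu^{-2}X^*X\|\le1-\mu^{-4}$, and the error is $(I-\mu^{-2}X^*X)^nX^{-1}$. The $i$th term has norm at most $(1-\mu^{-4})^i$. It is a polynomial of degree $2i+1$ in $X$ and $X^*$, so it contributes to the $(B,B')$ block only if $(2i+1)\rho\ge|B-B'|$. Summing over these $i$ gives the last claim.
\end{proof}

\subsection{Scattering matrices}
Think of $S$ as the response of the medium before an interaction $T$ is switched on. When $I+TS$ is invertible we write
\[
Z(S,T)=S(I+TS)^{-1},\qquad Y(S,T)=(I+TS)^{-1}T .
\]
Thus $(I+TS)^{-1}=I-TZ$, $(I+ST)^{-1}=I-ZT$, and $Y=T-TZT$. A Neumann series gives the following perturbation rule.
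\begin{itemize}
\item[(P)] If $\|S\|,\|T\|,\|Z(S,T)\|\le\mu$ with $\mu\ge2$, and $S,T$ are changed by at most $\zeta\le\mu^{-C}$, then $Z$ and $Y$ remain defined and change by at most $\mu^C\zeta$.
\end{itemize}
If the index set is enlarged, $S$ is extended by zero, and $T$ is extended arbitrarily, then $I+TS$ is block triangular and $Z(S,T)$ is extended by zero.

\begin{lemma}\label{lem:merge}
Let $T=T_a+\Phi T_b\Phi^*$, and suppose that $Z_a=Z(S,T_a)$ and $Z(S,T)$ exist. Put $S'=\Phi^*Z_a\Phi$. Then $Z(S',T_b)$ exists, and
\begin{align}
(I+TS)^{-1}\Phi&=(I+T_aS)^{-1}\Phi\,(I+T_bS')^{-1},\label{eq:left}\\
\Phi^*(I+ST)^{-1}&=(I+S'T_b)^{-1}\Phi^*(I+ST_a)^{-1},\label{eq:right}\\
Z(S',T_b)&=\Phi^*Z(S,T)\Phi,\label{eq:Z}\\
Y(S,T)&=Y(S,T_a)+(I-T_aZ_a)\Phi\,Y(S',T_b)\,\Phi^*(I-Z_aT_a).\label{eq:Y}
\end{align}
\end{lemma}
\begin{proof}
Sylvester's identity gives $\det(I+TS)=\det(I+T_aS)\det(I+T_bS')$. Direct multiplication gives $(I+TS)(I+T_aS)^{-1}\Phi=\Phi(I+T_bS')$, which is \eqref{eq:left}. The proof of \eqref{eq:right} is symmetric. Multiplying \eqref{eq:left} by $\Phi^*S$ gives \eqref{eq:Z}. Finally,
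\[
Y(S,T)-Y(S,T_a)=(I+TS)^{-1}(T-T_a)(I+ST_a)^{-1},
\]
and substituting \eqref{eq:left} gives \eqref{eq:Y}.
\end{proof}

\section{Factorization algorithm}\label{sec:factor}
We divide the tree into \emph{stages}, each consisting of many consecutive heights. Within a stage we compute very accurately. At its top we round the scattering matrix to a much lower precision, and only the rounded matrix is passed on.

The construction uses positive integers $\gamma_0,\dots,\gamma_5$. They are fixed in this order, each large enough in terms of $d$, $\nu$, $s$, and its predecessors. In the expressions $\lambda^C$, $q^C$, and $q^{Ch}$ below, $C$ does not depend on $\gamma_1,\dots,\gamma_5$.

\subsection{One stage}
\begin{definition}\label{def:system}
Let $\lambda\ge M$ and $p\ge 2$ be integers with $2^p\ge(\lambda p)^{\gamma_4}$. A $(\lambda,p)$-system of height $j$ is a point set of height $j$ and density $\lambda$, with a matrix $S$ on it such that
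\begin{itemize}
\item[(i)] $\|S\|\le\lambda$, $\|S(B,B')\|\le\lambda(1+|B-B'|)^{-\nu}$, and $S$ has bandwidth $\lambda p$ at height $j$;
\item[(ii)] $Z(S,T_k)$ exists and has norm at most $\lambda$ for $j\le k\le L$.
\end{itemize}
\end{definition}

For such a system we set
\begin{equation}\label{eq:param}
\begin{gathered}
h=\lambda^{\gamma_1}p,\qquad J=\min(j+h,L),\qquad q=(\lambda p)^{\gamma_2},\\
\eta=2^{-\sqrt q},\qquad\delta=2^{-2p},\qquad\lambda'=p'=q^{\gamma_3}.
\end{gathered}
\end{equation}
By the choice of $\gamma_2$ and then of $\gamma_4$, we may assume for each of the finitely many constants $C$ that occur that
\begin{equation}\label{eq:small}
h\le q,\qquad q^Ce^{-q/(C\kappa)}\le\eta,\qquad\lambda^Cp\sqrt q\le q,\qquad q^{Ch}\eta\le2^{-4p},\qquad q^C\le2^p .
\end{equation}
The pair $(\lambda',p')$ is again allowed in Definition~\ref{def:system}, because $\sqrt{p'}\ge p\ge\gamma_4$ and $\sqrt{p'}\ge2\log_2p'$.

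The \emph{components} of a matrix are the real and imaginary parts of its entries. A \emph{rounding} replaces each component $x$ by some $y\in\delta\mathbb{Z}$ with $|x-y|<\delta$. In particular it keeps zero components zero. The results of this section hold for every rounding. We write $\band_q$ for the operation that discards the blocks with $|B-B'|>q$.

\begin{algorithm}[h]
\caption{One stage of the factorization}\label{alg:stage}
\begin{algorithmic}
\State $\wt S_j=\Phi_j^*S\Phi_j$
\For{$k=j,\dots,J-1$}
\State $\wt Z_k=\wt S_k-\wt S_k\;\inv(I+D_k\wt S_k;\,q^{\gamma_0},\eta)\;D_k\wt S_k$
\State $\wt S_{k+1}=\band_q(R_k^*\wt Z_kR_k)$
\EndFor
\State $S'=$ a rounding of $\wt S_J$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:stage} the matrices $D_k$ and $R_k$ range over all boxes, occupied or not. The output thus depends on the instance only through the nonzero entries of $S$ and their points. Nevertheless $\wt S_k$, $\wt Z_k$, and $S'$ vanish outside the occupied boxes, since the second term of $\wt Z_k$ begins and ends with $\wt S_k$. We store their nonzero blocks.

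Given a matrix $\wt Y_J$ supplied by the next stage, define
\begin{equation}\label{eq:tele}
\wt Y_k=D_k-D_k\wt Z_kD_k+(I-D_k\wt Z_k)R_k\,\wt Y_{k+1}\,R_k^*(I-\wt Z_kD_k),\qquad\wt Y=\Phi_j\wt Y_j\Phi_j^*,
\end{equation}
for $k=J-1,\dots,j$, with all factors restricted to the occupied boxes. These matrices are applied in factored form and never assembled.

\begin{lemma}\label{lem:stage}
Apply Algorithm~\ref{alg:stage} to a $(\lambda,p)$-system.
\begin{itemize}
\item[(a)] $\|\wt S_J-\Phi_J^*Z(S,T_J)\Phi_J\|\le2^{-4p}$.
\item[(b)] The matrix $S'$, on the nodes of the occupied boxes of height $J$, is a $(\lambda',p')$-system. Its kernel matrices are $T'_k=N_J\circ(W_k-W_J)$, restricted to those nodes.
\item[(c)] If $\|\wt Y_J-Y(S',T_L')\|\le2^{-p'}$, then $\|\wt Y-Y(S,T_L)\|\le2^{-p}$.
\end{itemize}
\end{lemma}
\begin{proof}
We first identify the matrices that the algorithm approximates. Put
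\[
\wh T_k=\sum_{i=j}^{k-1}\Phi_iD_i\Phi_i^*\quad(j\le k\le J),\qquad\wh T_k=\wh T_J+\Phi_JT_k'\Phi_J^*\quad(J\le k\le L).
\]
By Lemma~\ref{lem:kernel} and \eqref{eq:small}, $\|\wh T_k-T_k\|\le\eta$. By (P), replacing $T_k$ by $\wh T_k$ changes $Z(S,T_k)$ and $Y(S,T_k)$ by at most $q^C\eta$. Let $S_k=\Phi_k^*Z(S,\wh T_k)\Phi_k$ for $j\le k\le J$. For $k<J$, \eqref{eq:Z} gives
\[
Z_k:=Z(S_k,D_k)=\Phi_k^*Z(S,\wh T_{k+1})\Phi_k,\qquad S_{k+1}=R_k^*Z_kR_k .
\]
These matrices have norm at most $q^C$, and so do $I+D_kS_k$ and its inverse $I-D_kZ_k$. We choose $\gamma_0$ so that $q^{\gamma_0}$ is at least twice this bound.

(a) At height $k$ the matrix $I+T_kS$ has bandwidth $M+\lambda p$. Both it and its inverse have norm at most $\lambda^C$. By Lemma~\ref{lem:inv}, the inverse is within $\eta$ of a matrix of bandwidth $\lambda^Cp\sqrt q$. Since $\Phi_k$ is block diagonal at height $k$, it follows that $S_k$ is within $q^C\eta$ of a matrix of bandwidth $q$.

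Let $e_k=\|\wt S_k-S_k\|$, so that $e_j=0$. As long as $e_k\le q^{-C}$, Lemma~\ref{lem:inv} applies to $I+D_k\wt S_k$, and with (P) it gives $\|\wt Z_k-Z_k\|\le q^C(e_k+\eta)$. The map $\band_q$ increases norms by a factor of at most $(2q+1)^d$. Together with the previous paragraph this gives $e_{k+1}\le q^C(e_k+\eta)$. By induction and \eqref{eq:small}, throughout the stage
\begin{equation}\label{eq:fwd}
\|\wt S_k-S_k\|\le q^{Ch}\eta,\qquad\|\wt Z_k-Z_k\|\le q^{Ch}\eta .
\end{equation}
This proves (a).

(b) Rounding preserves the bandwidth $q$ and alters at most $q^C$ entries in each row and column. Hence $\|S'-S_J\|\le q^C2^{-2p}$. By \eqref{eq:Z}, $Z(S_J,T_k')=\Phi_J^*Z(S,\wh T_k)\Phi_J$ has norm at most $q^C$. By Lemma~\ref{lem:kernel}(a) with density $q^d$, so does $T_k'$. Thus (P) gives $\|Z(S',T_k')\|\le q^C$. The block bound in (i) follows from the norm and the bandwidth of $S'$. This proves (b) for large $\gamma_3$.

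(c) Put $F_J=T_L'$ and $F_k=D_k+R_kF_{k+1}R_k^*$, so that $\wh T_L=\wh T_k+\Phi_kF_k\Phi_k^*$. By Lemma~\ref{lem:merge}, the matrices $Y_k=Y(S_k,F_k)$ exist, they satisfy the recursion \eqref{eq:tele} with $Z_k$ in place of $\wt Z_k$, and $Y(S,\wh T_L)=\Phi_jY_j\Phi_j^*$. Unrolling the two recursions gives
\[
Y(S,\wh T_L)=E+PY_JQ,\qquad\wt Y=\wt E+\wt P\wt Y_J\wt Q .
\]
Each of $E,P,Q$ is a sum of at most $h$ products of at most $Ch$ factors of norm at most $q^C$. By \eqref{eq:fwd} and \eqref{eq:small}, each is within $2^{-4p}$ of its counterpart. Repeated use of \eqref{eq:left} and \eqref{eq:right} shows that
\[
P=\Phi_j(I-D_jZ_j)R_j\cdots(I-D_{J-1}Z_{J-1})R_{J-1}=(I+\wh T_JS)^{-1}\Phi_J,\qquad Q=\Phi_J^*(I+S\wh T_J)^{-1}.
\]
So $\|P\|,\|Q\|\le q^C$, with no exponential dependence on $h$. Also $\|Y_J\|\le q^C$, and by (P), $\|\wt Y_J-Y_J\|\le2^{-p'}+q^C2^{-2p}$. As $p'\ge2p$, the total error is at most $q^C2^{-2p}\le2^{-p}$.
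\end{proof}

\subsection{The full factorization}
Let $A=G\circ W_0$, $U=\operatorname{diag}(b_i^*)$, and $V=\operatorname{diag}(c_i)$. Regarding the $x_i$ as a point set of height $0$, we have $G\circ W_k=A+UT_kV$. The Woodbury formula gives
\begin{equation}\label{eq:wood}
\begin{aligned}
Z(VA^{-1}U,T_k)&=V(G\circ W_k)^{-1}U,\\
G^{-1}&=A^{-1}-A^{-1}U\,Y(VA^{-1}U,T_L)\,VA^{-1}.
\end{aligned}
\end{equation}
Set
\[
p_0=\lceil\gamma_5\log_2(\kappa/\epsilon)\rceil,\qquad\wh A=\inv(A;2\kappa,2^{-p_0}),\qquad S^{(0)}=V\wh AU .
\]
By Lemmas~\ref{lem:taper}--\ref{lem:inv}, \eqref{eq:wood}, and (P), the matrix $S^{(0)}$ satisfies (i) and (ii) of Definition~\ref{def:system} with $p=p_0$ and with $\lambda=\lambda_0$ a fixed power of $\kappa$. This power does not depend on $\epsilon$ or $\gamma_5$, so the inequality $2^{p_0}\ge(\lambda_0p_0)^{\gamma_4}$ holds for large $\gamma_5$.

Stage $t=0,1,\dots$ applies Algorithm~\ref{alg:stage} to $S^{(t)}$ and returns $S^{(t+1)}=S'$. We write $\lambda_t,p_t,h_t,q_t,\delta_t$ for its parameters. The last stage is the one with $J=L$, and there we take $\wt Y_J=0$. In every other stage $\wt Y_J$ is the matrix $\wt Y$ of the next stage. With $\wt Y^{(0)}$ the matrix $\wt Y$ of stage $0$, our approximate inverse is
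\begin{equation}\label{eq:H}
H=\wh A-\wh AU\,\wt Y^{(0)}\,V\wh A .
\end{equation}

\begin{theorem}[Accuracy and cost of the factorization]\label{th:factor}
For every admissible instance and every choice of roundings, $\|H-G^{-1}\|\le\epsilon$. The factorization can be built, stored, and applied to a vector at cost $2^{\nu L}\Lambda^C$. An entry of $H$ can be computed at cost $(\Lambda+L)^C$.
\end{theorem}
\begin{proof}
In the last stage $T_L'=0$, so $Y(S',T_L')=0$. Lemma~\ref{lem:stage}(c) and downward induction on $t$ give $\|\wt Y^{(0)}-Y(S^{(0)},T_L)\|\le2^{-p_0}$. By \eqref{eq:wood} and (P), $\|H-G^{-1}\|\le\lambda_0^C2^{-p_0}\le\epsilon$.

We have $q_0\le\Lambda^C$, and $q_{t+1}=q_t^{2\gamma_2\gamma_3}$ is bounded by a fixed power of $h_t$. Since stage $t+1$ starts at height at least $h_t$, the value of $q$ in use at height $k$ is at most $(\Lambda+k)^C$. By Lemma~\ref{lem:inv}, each occupied box requires $q^C$ operations, both in Algorithm~\ref{alg:stage} and in an upward and a downward sweep through \eqref{eq:tele}. The total is at most $\sum_k\kappa2^{\nu(L-k)}(\Lambda+k)^C\le2^{\nu L}\Lambda^C$. The list of occupied boxes is generated during the upward sweep and need not be stored.

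To compute $H_{ii'}$, pass the two coordinate vectors upward through the left and right factors of \eqref{eq:H} and \eqref{eq:tele}, and add the contributions of all heights. At each step the radius of their supports grows by $q^C$ boxes and is then halved. At height $k$ the supports therefore lie within distance $(\Lambda+k)^C$ of the boxes containing $x_i$ and $x_{i'}$.
\end{proof}

\section{Updating algorithm}\label{sec:update}
Consider an elementary update that inserts or deletes a DOF at the point $x_\star$. We mark quantities after the update with a bar. One of the two instances contains the other, and we work on the point sets of the larger one, extending the matrices of the smaller one by zero. The old and new inputs $S$ and $\bar S$ of a stage are then $(\lambda,p)$-systems on a common point set.

\subsection{Propagation rules}
A change in a matrix of height $k$ is \emph{$r$-local} if, for every changed block $(B,B')$, both boxes are within distance $r$ of the height-$k$ box containing $x_\star$. The next lemma is the counterpart of the bound on the marked boxes in \cite[Section 4]{mdhy}.

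\begin{lemma}\label{lem:local}
In every stage, the change in the input is $\lambda p$-local and the changes in $\wt S_k$ and $\wt Z_k$ are $q^C$-local. The stage can be brought up to date in $q^C$ operations. Here we assume that a component of $\wt S_J$ that has not changed keeps its rounded value.
\end{lemma}
\begin{proof}
The update changes one row and one column of $A$. By Lemma~\ref{lem:inv}, the changes in $\wh A$ and $S^{(0)}$ are $\lambda_0p_0$-local if the power of $\kappa$ defining $\lambda_0$ is large enough. Within a stage, suppose that the change in $\wt S_k$ is $r_k$-local. By Lemma~\ref{lem:inv}, the change in $\wt Z_k$ is $(r_k+q^C)$-local, so we can take $r_{k+1}=(r_k+q^C)/2+1$. Starting from $r_j=\lambda p$, all radii remain at most $q^C\le\lambda'p'$. This also proves the claim about the input of the next stage. There are at most $h+1$ heights, each with $q^C$ blocks to recompute at cost $q^C$.
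\end{proof}

Within a stage, then, we mark parents and their neighbors as usual. Our one new rule is that a stage whose rounded output is unchanged marks nothing above it. This gives Algorithm~\ref{alg:update}.

\begin{algorithm}[h]
\caption{Elementary update}\label{alg:update}
\begin{algorithmic}
\State recompute $\wh A$ and $S^{(0)}$ near $x_\star$
\For{each stage $t=0,1,\dots$}
\State recompute the blocks of $\wt S_k$, $\wt Z_k$, and $S^{(t+1)}$ identified in Lemma~\ref{lem:local}
\State \textbf{if} $S^{(t+1)}$ is unchanged \textbf{then stop}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Decay of influence}
We must show that a local change, however large, has little effect at the top of a stage. The danger is that the response to a smooth incoming field could concentrate near $x_\star$ at every scale. A weighted estimate rules this out. Fix a box $B_\star$ of height $j$, put $r(B)=1+|B-B_\star|$, and let $\omega$ be the diagonal matrix equal to $r(B)^\theta$ on $B$.

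\begin{lemma}\label{lem:weight}
Let $0<\theta\le\nu/4$. If $X$ is a matrix on the occupied boxes of height $j$ with $\|X(B,B')\|\le(1+|B-B'|)^{-\nu}$, then $\|\omega^{-1}X\omega-X\|\le C\kappa\theta$.
\end{lemma}
\begin{proof}
Write $r=r(B)$, $r'=r(B')$, and $\beta=\max(r/r',r'/r)$. Then $|(r'/r)^\theta-1|\le\theta\beta^{\nu/4}\ln\beta$, a bound that is symmetric in $B$ and $B'$. By Schur's test with the test function $r^{-\nu/2}$, it suffices to show that
\[
\sum_{B'}\frac{\beta^{\nu/4}\ln\beta}{(1+|B-B'|)^{\nu}}\;r'^{-\nu/2}\le C\kappa\,r^{-\nu/2}.
\]
If $\beta\le2$, then $\ln\beta\le2|B-B'|/r$ and $|B-B'|\le3r$. Summing over dyadic shells with (A1) gives $\sum_{|B-B'|\le3r}(1+|B-B'|)^{1-\nu}\le C\kappa r$, which bounds these terms.

If $2^n<\beta\le2^{n+1}$ with $n\ge1$, then $|B-B'|\ge\max(r,r')/2$. By (A1), the terms with $r'<r$ and those with $r'>r$ together contribute at most
\[
C\kappa\,n2^{n\nu/4}\Big[(2^{-n}r)^{\nu/2}r^{-\nu}+(2^nr)^{-\nu/2}\Big]=2C\kappa\,n2^{-n\nu/4}r^{-\nu/2}.
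\]
This is summable in $n$.
\end{proof}

\begin{lemma}\label{lem:influence}
Let $S$ and $\bar S$ be $(\lambda,p)$-systems on a common point set that differ by a $\lambda p$-local change, and suppose that $J=j+h$. Then the absolute changes in the components of $\wt S_J$ sum to at most $2^{-3p-1}$.
\end{lemma}
\begin{proof}
Let $T=T_J$, and let $B_\star$ be the height-$j$ box containing $x_\star$. By Lemma~\ref{lem:kernel}(a) and Definition~\ref{def:system}, the matrices $T$, $S$, $(I+TS)^{-1}$, and $(I+\bar ST)^{-1}$ have norm at most $\lambda^C$. Applying Lemma~\ref{lem:weight} to multiples of $T$ and $S$ gives
\[
\|\omega^{-1}(I+TS)\omega-(I+TS)\|\le\lambda^C\theta .
\]
Take $\theta\le\min(1,\nu/4)$ to be a sufficiently high fixed power of $1/\lambda$. Then $\|\omega^{-1}(I+TS)^{-1}\omega\|\le\lambda^C$. We choose $\gamma_1$ so that $\theta h\ge8p$.

Let $\phi$ be a column of $\Phi_J$. Its entries are at most $2^{-h\nu/2}q^d$, and it is supported on at most $\kappa2^{h\nu}$ boxes of height $j$. At most $\kappa2^{h\nu/2}$ of them have $r(B)\le2^{h/2}$, and on the others $\omega^{-2}\le2^{-\theta h}$. Hence
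\[
\|\omega^{-1}\phi\|^2\le q^C\big(2^{-h\nu/2}+2^{-\theta h}\big)\le q^C2^{-8p}.
\]
Since the change is local, $\|(\bar S-S)\omega\|\le2\lambda(1+\lambda p)^\theta\le q^C$. Now
\[
\big(Z(\bar S,T)-Z(S,T)\big)\phi=(I+\bar ST)^{-1}\cdot(\bar S-S)\omega\cdot\omega^{-1}(I+TS)^{-1}\omega\cdot\omega^{-1}\phi ,
\]
so this vector has norm at most $q^C2^{-4p}$. Each entry of $\Phi_J^*Z(S,T)\Phi_J$ therefore changes by at most $q^C2^{-4p}$. By Lemma~\ref{lem:stage}(a), the same holds for $\wt S_J$. By the proof of Lemma~\ref{lem:local}, at most $q^C$ entries of $\wt S_J$ change at all. The sum is at most $q^C2^{-4p}$, which is at most $2^{-3p-1}$ by \eqref{eq:small}.
\end{proof}

\subsection{Complexity of exact updating}
Lemma~\ref{lem:influence} says that the output of a stage moves by far less than the rounding unit $\delta=2^{-2p}$. It can still cross a rounding boundary, so we place the boundaries at random. The seed consists of independent numbers $\xi_t$, uniform in $[0,1)$, one for each stage. Stage $t$ rounds by
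\begin{equation}\label{eq:round}
x\mapsto\delta_t\lfloor x/\delta_t+\xi_t\rfloor .
\end{equation}

\begin{theorem}[Complexity of exact updating]\label{th:random}
Use Algorithm~\ref{alg:update} with the rounding \eqref{eq:round} on admissible instances.
\begin{itemize}
\item[(a)] For every seed and after any sequence of updates, the stored factorization is the one that would be built from scratch with that seed, and $\|H-G^{-1}\|\le\epsilon$. An update of size $m$ costs at most $m(\Lambda+L)^C$.
\item[(b)] If the instances are chosen independently of the seed, an update of size $m$ has expected cost at most $m\Lambda^C$.
\item[(c)] Under the same assumption, an elementary update touches nothing above height $h_0\le\kappa^C\log_2(1/\epsilon)$ with probability at least $1-\epsilon$. The greatest height it touches has expectation at most $h_0+1$.
\end{itemize}
\end{theorem}
\begin{proof}
For a fixed seed, the data of stage $t$ and all later stages are functions of $S^{(t)}$. By Lemma~\ref{lem:local}, Algorithm~\ref{alg:update} recomputes every block that can differ, using the original formulas. This proves exactness, and Theorem~\ref{th:factor} gives the accuracy. There are at most $L$ stages, each with $q_t\le(\Lambda+L)^C$, which completes (a).

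Now fix an elementary update, suppose that stage $t+1$ exists, and condition on $\xi_0,\dots,\xi_{t-1}$. This determines the old and new inputs of stage $t$ and its two unrounded outputs, while $\xi_t$ remains uniform. Two numbers $x,\bar x$ are rounded differently with probability at most $|x-\bar x|/\delta_t$. A union bound and Lemma~\ref{lem:influence} give
\begin{equation}\label{eq:prob}
\Pr[\text{stage $t+1$ is run}]\le2^{-3p_t-1}/\delta_t\le2^{-p_t}.
\end{equation}
The cost of stage $t+1$ and its length $h_{t+1}$ are both at most $q_{t+1}^C=q_t^{2C\gamma_2\gamma_3}$. Since $2^{p_t}\ge q_t^{\gamma_4/\gamma_2}$, this is at most $2^{p_t}/q_t$ for large $\gamma_4$. All stages after the first thus add at most $\sum_t1/q_t\le1$ to the expected cost and to the expected height. The first stage and the update of $\wh A$ cost $q_0^C\le\Lambda^C$. Summing over at most $2m$ elementary updates proves (b). Finally $2^{-p_0}\le\epsilon$ and $h_0=\lambda_0^{\gamma_1}p_0$, which gives (c).
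\end{proof}

Fixing the seed in part (a) gives a deterministic exact scheme whose cost is polynomial in $\Lambda$ and $L$.

\subsection{Complexity of deterministic updating}
The independence assumed in Theorem~\ref{th:random}(b) may fail if the next design is computed from $H$. In that case one can use \emph{lazy rounding}. Initially each component $x$ is rounded to a nearest $y\in\delta\mathbb{Z}$. Afterwards $y$ is kept as long as $|x-y|<\delta$, and otherwise it is reset to a nearest multiple of $\delta$. The stored data now depend on the history, but errors do not accumulate.

\begin{theorem}[Complexity of lazy updating]\label{th:lazy}
With lazy rounding, starting from a newly built factorization, any sequence of $n$ elementary updates between admissible instances costs at most $n\Lambda^C$. At all times $\|H-G^{-1}\|\le\epsilon$.
\end{theorem}
\begin{proof}
At all times the stored data are those of Section~\ref{sec:factor} for some choice of roundings, so Theorem~\ref{th:factor} and Lemmas~\ref{lem:local} and~\ref{lem:influence} apply. Let $n_t\le n$ be the number of runs of stage $t$. Each run of stage $t+1$ requires a reset in stage $t$. A component must move by at least $\delta_t/2$ between being set and being reset. Lemma~\ref{lem:influence} therefore gives $n_{t+1}\delta_t/2\le n_t2^{-3p_t-1}$, so $n_{t+1}\le2^{-p_t}n$. We use this in place of \eqref{eq:prob} and sum the costs as before.
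\end{proof}

\subsection{Modifications for noncoercive operators}
Without coercivity the tapered matrices $G\circ W_k$ may be singular, and so may the intermediate instances of an update. Doubling the system removes both difficulties.

\begin{corollary}\label{cor:general}
Replace (A4) by $\|G\|,\|G^{-1}\|\le\kappa$. There is a factorization with the construction and updating properties of Theorems~\ref{th:factor}, \ref{th:random}, and~\ref{th:lazy}, such that $\mathcal{O}(\log(\kappa/\epsilon))$ applications of it compute $G^{-1}f$ to within $\epsilon\|f\|$.
\end{corollary}
\begin{proof}
Let $\sigma=1/\kappa$ and
\[
\mathbf{G}=\sigma I+\mathbf{X},\qquad\mathbf{X}=\begin{bmatrix}0&G\\-G^*&0\end{bmatrix}.
\]
This is an instance with two DOFs at each $x_i$ and the kernel $\operatorname{diag}(K(x,y),-K(y,x)^*)$. The first DOF has left and right coefficient vectors $(b_i,0)$ and $(0,b_i)$, and the second has $(0,c_i)$ and $(c_i,0)$. The Hermitian part of $\mathbf{G}$ is $\sigma I$, so the instance is admissible with $2\kappa$ in place of $\kappa$. An update of $G$ of size $m$ is an update of $\mathbf{G}$ of size $2m$. We maintain $\mathbf{H}$ with $\|\mathbf{H}-\mathbf{G}^{-1}\|\le\epsilon/32$.

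Since $\mathbf{X}$ is skew-Hermitian with singular values at least $\sigma$, we have $\|\sigma\mathbf{G}^{-1}\|\le2^{-1/2}$ and $\|\sigma\mathbf{H}\|\le3/4$. The matrix $G^{-1}$ is the lower left block of $\mathbf{X}^{-1}=\sum_{n\ge1}\sigma^{n-1}\mathbf{G}^{-n}$. Truncating after $\mathcal{O}(\log(\kappa/\epsilon))$ terms gives an error of at most $\epsilon/2$. Replacing $\mathbf{G}^{-1}$ by $\mathbf{H}$ adds at most $(\epsilon/32)\sum_nn(3/4)^{n-1}=\epsilon/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now show that the seed cannot be dispensed with. Some restriction on the scheme is needed, since one could store only the input and leave all the work to the solve. The following definition expresses that a factorization is built from the bottom up and read along paths to the root.

\begin{definition}\label{def:local}
A local scheme with radii $1\le\rho_0\le\rho_1\le\cdots$, independent of $L$, assigns to each instance a matrix $H$ and a record, of any size, for each box, subject to these rules.
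\begin{itemize}
\item[(i)] The record of a leaf is a function of the input in the leaves within distance $\rho_0$.
\item[(ii)] The record of a box of height $k\ge1$ is a function of the records of the children of the boxes within distance $\rho_k$ of it.
\item[(iii)] The entry $H_{ii'}$ is a function of the records of the boxes, at all heights $k$, that are within distance $\rho_k$ of the box containing $x_i$ or the box containing $x_{i'}$.
\end{itemize}
An update climbs to height $k$ if it changes a record at each of the heights $0,\dots,k$.
\end{definition}

Recursive skeletonization with proxy surfaces \cite{hy,mdhy} on a uniform tree is a local scheme with constant radii. For each seed, the scheme of Theorem~\ref{th:random} is local with $\rho_k=(\Lambda+k)^C$. Its records are the input and the block rows of the stored matrices, and (iii) was checked in the proof of Theorem~\ref{th:factor}.

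Our example is a Cauchy kernel on a segment. Let $N=2^L\ge4$, $x_i=(i,0,\dots,0)$ for $0\le i<N$, and
\begin{equation}\label{eq:hilbert}
G_{ii}=1,\qquad G_{ii'}=\frac{b_ib_{i'}}{i-i'}\quad(i\ne i'),\qquad b_i\in\{0,1\}.
\end{equation}
Here $\nu=s=1$, $c_i=b_i$, and $K(x,y)$ is the first coordinate of $(x-y)/\|x-y\|_2^2$. The matrix $(1/(i-i'))_{i\ne i'}$ is skew-symmetric and has norm at most $\pi$, by Hilbert's inequality. This gives (A3) and (A4), and all the instances \eqref{eq:hilbert} are admissible with $\kappa$ depending only on $d$.

\begin{theorem}[Height reached by exact updates]\label{th:lower}
Let $\epsilon\le1/12000$, and consider a local scheme with $\|H-G^{-1}\|\le\epsilon$ on the instances \eqref{eq:hilbert}.
\begin{itemize}
\item[(a)] Some change of a single coefficient climbs to a height $k$ with $\rho_k2^k\ge N/16$.
\item[(b)] A particular change of a single coefficient, the same for all schemes, climbs to a height $k$ with $\rho_k2^k\ge\frac14\min\big(N/4,\lfloor1/(12000\epsilon)\rfloor\big)$.
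\end{itemize}
\end{theorem}
\begin{proof}
Let $1\le r\le N/4$ be an integer, $\I=\{0,\dots,r-1\}$, and $\E\subset\{2r,\dots,3r-1\}$. Let $G_\E$ be the instance in which $b$ is the indicator of $\I\cup\E$. Then $G_\E^{-1}(\I,\I)=\Sigma_\E^{-1}$, where
\[
\Sigma_\E=G_\E(\I,\I)+X^*G_\E(\E,\E)^{-1}X,\qquad X=G_\E(\E,\I).
\]
The first term equals $\Sigma_\emptyset$. All entries of $X$ are at least $1/(3r)$, so $\|X\|^2\ge|\E|/(9r)$. The matrix $G_\E(\E,\E)^{-1}$ has norm at most $1$ and Hermitian part at least $1/(1+\pi^2)$. Also $\|\Sigma_\emptyset\|\le1+\pi$ and $\|\Sigma_\E\|\le1+\pi+\pi^2$. For nonempty $\E$ we obtain
\[
\|\Sigma_\E^{-1}-\Sigma_\emptyset^{-1}\|\ge\frac{\|\Sigma_\E-\Sigma_\emptyset\|}{\|\Sigma_\E\|\,\|\Sigma_\emptyset\|}>\frac{|\E|}{6000\,r}.
\]

Suppose that $|\E|/r\ge12000\epsilon$. Then $H(\I,\I)$ is different for $G_\E$ and $G_\emptyset$, so one of the records that determine it is different. Let $k$ be the height of this record. Its box lies within $(\rho_k+1)2^k$ of a point of $\I$. By (i) and (ii), the record depends only on the input within a further distance $\sum_{n\le k}\rho_n2^n\le2\rho_k2^k$. The two inputs differ only on $\E$, so $4\rho_k2^k\ge r$.

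Switch on the coefficients in $\E$ one at a time. At some step this record changes, and by (ii) that step changes a record at every lower height. For (a), take $r=N/4$ and $|\E|=r$. For (b), take $r$ to be the stated minimum and $\E=\{2r\}$, so that there is only one step.
\end{proof}

Suppose that $\rho_k$ is bounded by a polynomial in $k$ and $\log(1/\epsilon)$. For fixed $\epsilon$, part (a) gives $k\ge\log_2N-\mathcal{O}(\log\log N)$. The offending coefficient can be switched back and forth indefinitely, so amortization does not help a deterministic exact scheme. The same holds for a randomized scheme whose seed is known to whoever chooses the updates. The independence assumption in Theorem~\ref{th:random}(b) therefore cannot be removed.

For $N\ge1/\epsilon$, part (b) gives $k\ge\log_2(1/\epsilon)-\mathcal{O}(\log\log(1/\epsilon))$ for one fixed update and every seed. For fixed $\kappa$, the height in Theorem~\ref{th:random}(c) is thus optimal up to a constant factor.

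\section{Conclusions}
For deterministic exact local schemes, propagation nearly to the root cannot be avoided. With one random number for each stage, an exact update of a well-conditioned problem instead stops after $\mathcal{O}(\log(1/\epsilon))$ levels on average, provided that it is chosen independently of the seed. Its expected cost does not depend on the size of the problem. The reason is that the influence of a local change decays geometrically with height, even for rough coefficients and singular kernels, and soon falls below the precision at which a coarse scattering matrix needs to be known.

We have not tried to make the constants small and have not implemented the method. With the parameters used in the proofs, the first stage would cover the whole tree of any practical problem. Both rounding rules are simple enough to be tried in existing solvers. Proving the same bounds for the factorizations of \cite{mdhy} would require, among other things, a choice of skeletons that is itself stable under local changes. Adaptive trees, first-kind equations, and the correct dependence of the height on the condition number also remain open.

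\end{document}
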